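\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}}
\newcommand{\Proof}{\noindent {\bf Proof.~~}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E\,}}
\newcommand{\Prob}{{\mathbb P\,}}
\newcommand{\ep}{\varepsilon}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}

\begin{document}
\baselineskip 18pt
\title{Erasure Robustness of Random Frames against Stable Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If all but $(1+\delta)n$ of the $\lambda n$ vectors of a Gaussian frame in $\R^n$ are erased, the smallest singular value stays bounded below independently of $n$. The bound, however, is exponentially small in $1/\delta$, and erasure patterns that bad do exist. We ask how much of this damage an adversary can actually find. We answer the question for all adversaries whose choice is stable under a polynomially small perturbation of the frame, a class that contains the polynomials of degree $n^{o(1)}$. The smallest singular value that they can reach is
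$$
   \lambda^{-1}\exp\bigl(-(\tfrac12+o(1))\ln^2(1/\delta)\bigr)
$$
as $\delta\to0$, uniformly in $\lambda\ge2$. It is reached in polynomial time by trimmed least squares. The lower bound rests on a general estimate which extracts a branching tree of outputs from any stable function of a Gaussian vector, with no Lipschitz or concentration hypothesis.
\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be an $n\times N$ matrix with independent standard normal entries, and regard the columns of $F=\frac1{\sqrt n}A$ as a frame for $\R^n$. A signal $x$ is transmitted through its coefficients $F^*x$. An adversary who knows $F$ erases all of them except those indexed by a set $S$ of size $K$. Noise in the surviving coefficients is then amplified by up to $1/\sigma_n(F_S)$, where $F_S$ consists of the columns indexed by $S$ and
$$
    \sigma_n(F_S)=\min_{\|x\|=1}\|F_S^*x\|.
$$
Throughout the paper
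$$
    N=\lfloor\lambda n\rfloor,\qquad K=n+\lceil\delta n\rceil,
$$
where $\lambda\ge2$ and $\delta>0$ are fixed and $n\to\infty$.

Fickus and Mixon \cite{FicMix12} called a frame {\em numerically erasure-robust (NERF)} if all the matrices $F_S$ are well conditioned, and they proved that Gaussian frames tolerate about 15\% erasures. Wang \cite{Wang14} removed the restriction on the erasure rate. He showed that for all $\delta$ and $\lambda$ there is $\alpha>0$ such that
\begin{equation}\label{1.1}
    \Prob\bigl(\sigma_n(F_S)\ge\alpha\ \mbox{ for all $S$ with $|S|\ge K$}\bigr)\to1 .
\end{equation}
For small $\delta$ his constant is $\alpha=\lambda^{-O(1/\delta)}$. Even for $K=2n$ and 90\% erasures, his bound on the condition number exceeds $600000$. At $K=n$ the worst submatrix is exponentially ill conditioned in $n$ \cite{RadShu22}, at a rate determined in \cite{Shm26}. The exponential dependence on $1/\delta$ is also real, as we verify in Proposition \ref{prop-4.1}.

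The patterns responsible for this are obtained by a counting argument. A jammer has to find one among exponentially many candidates, so it is natural to ask what an algorithm can achieve. Lower bounds against all polynomial time algorithms are out of reach for problems of this kind. Following the literature on random optimization \cite{GamSud17,GJW24}, we consider stable algorithms instead.

An {\em adversary} is a sequence of measurable maps $A\mapsto S(A)$ with $|S(A)|=K$. It may also use a random seed that is independent of $A$. For $s>0$ let
$$
     A^s=e^{-s}A+\sqrt{1-e^{-2s}}\,\tilde A,
$$
where $\tilde A$ is an independent copy of $A$. The adversary is {\em stable} if, when run on both matrices with the same seed,
$$
     \E|S(A)\sd S(A^s)|=o(n)\qquad\mbox{for } s=n^{-c}\mbox{ and every fixed }c>0.
$$
Its running time is not restricted. Rounded polynomials of degree $n^{o(1)}$ are stable, and so are rounded maps with Lipschitz constant $n^{o(1)}$; see Example 1. Our main result determines the power of this class.

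\begin{theo}\label{theo-1.1}
For every $\eta>0$ there is $\delta_0>0$ such that the following hold for all $0<\delta\le\delta_0$ and all $\lambda\ge2$.
\begin{itemize}
\item[(i)] For every stable adversary, with probability tending to $1$,
$$
   \sigma_n(F_{S(A)})\ \ge\ \lambda^{-1}\exp\bigl(-(\tfrac12+\eta)\ln^2(1/\delta)\bigr).
$$
\item[(ii)] There is a stable adversary, using polynomially many arithmetic operations, such that with probability tending to $1$,
$$
   \sigma_n(F_{S(A)})\ \le\ \lambda^{-1}\exp\bigl(-(\tfrac12-\eta)\ln^2(1/\delta)\bigr).
$$
\end{itemize}
\end{theo}

Thus for fixed $\lambda$ the worst erasure pattern costs on the order of $1/\delta$ digits of accuracy, while the worst pattern that a stable adversary can find costs on the order of $\ln^2(1/\delta)$ digits. The factor $\lambda^{-1}$ is one that every frame must lose, as explained in Example 2.

Part (i) follows from a stronger statement: any rule that beats the threshold, however it is computed, is sensitive to a very small amount of noise.

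\begin{theo}\label{theo-1.2}
For every $\eta>0$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\lambda\ge2$ and
$$
     \ep=\lambda^{-1}\exp\bigl(-(\tfrac12+\eta)\ln^2(1/\delta)\bigr).
$$
Say that an adversary succeeds on $A$ if $\sigma_n(A_{S(A)})\le\ep\sqrt n$. There is $c=c(\eta,\delta,\lambda)>0$ such that for all large $n$, for $s=n^{-c}$ and for every adversary,
\begin{equation}\label{1.2}
   \Prob\bigl(\mbox{it succeeds on $A$ and on $A^s$, and }|S(A)\sd S(A^s)|\le cn\bigr)\le e^{-n^c}.
\end{equation}
\end{theo}

The proof follows the plan of the {\em branching overlap gap property} of Huang and Sellke \cite{HuaSel21,HuaSel23}. One runs the algorithm on a tree of correlated inputs and shows that the resulting tree of solutions cannot exist. For the problem of choosing $x$ so that $A^*x$ has a prescribed empirical distribution, Montanari and Zhou \cite{MonZho24} described what message passing achieves in terms of a stochastic control problem. Huang, Sellke and Sun \cite{HSS} announced a characterization of this type for all algorithms with bounded Lipschitz constant. These are the closest earlier results, and inequality (\ref{3.4}) below is a Bellman inequality for such a control problem. Other gaps between existence and search for Gaussian matrices, with discrete unknowns, are studied in \cite{BRVV25,KizLi26}.

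Two new ingredients are needed here. First, the tree in \cite{HuaSel21} is built from the concentration of the overlap of two outputs, which stable maps and low degree polynomials need not have. (For pure spherical spin glasses Sellke \cite{Sel25} overcame this by an argument special to that model.) In Section 2 we build the tree from stability alone. Second, the control problem degenerates as $\delta\to0$. In Section 3 we give explicit test functions which resolve this limit with the sharp constant. The matching attack is in Section 4.

We use the following standard facts freely; see \cite{Vers10}. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\Lambda^2)}$. For a standard Gaussian $n\times m$ matrix with $m\ge n$ one has $\sqrt m-\sqrt n\le\E\sigma_n\le\E\sigma_1\le\sqrt m+\sqrt n$.

\section{Trees of Outputs of a Stable Map: Nonasymptotic Estimate}

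Frames play no role in this section. Let $A$ be a standard Gaussian vector in a Euclidean space, let $\Omega$ be a measurable subset of that space, and let $x$ be a measurable map from $\Omega$ to the unit sphere of $\R^n$. We write $A=B_1$, where $B_t$ is a Brownian motion. If two copies of the motion agree up to time $t$ and then continue independently, their endpoints $A,A'$ have correlation $t$. For $E\subseteq\Omega$ put
$$
     P_t(E,q)=\Prob\bigl(A,A'\in E,\ \inner{x(A),x(A')}\ge q\bigr).
$$

Given times $t_0<\dots<t_J<t_{J+1}=1$, consider the $M$-ary tree with levels $0,\dots,J+1$. The root carries the value $B_{t_0}$. From each node at level $j$ we run $M$ independent continuations until time $t_{j+1}$, and these give the values at its children. Let $B_v$ be the value at the node $v$. If $B_u\in\Omega$ for all leaves $u$, let $x_v$ be the mean of $x(B_u)$ over the leaves $u$ below $v$.

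We say that vectors $x,x_1,\dots,x_M$ in the unit ball form a {\em $(q,q',\gamma)$-split} if $x$ is the mean of the $x_c$ and
\begin{gather*}
   \bigl|\|x\|^2-q\bigr|\le\gamma,\qquad \bigl|\|x_c\|^2-q'\bigr|\le\gamma,\qquad |\inner{x_c-x,x}|\le\gamma\quad\mbox{for all }c,\\
   \Bigl\|\frac1M\sum_c(x_c-x)(x_c-x)^*\Bigr\|\le\gamma .
\end{gather*}
The last condition, in operator norm, says that the increments point in many different directions.

\begin{theo}\label{theo-2.1}
Let $\frac12\le T_0<\dots<T_J<T_{J+1}=1$ and $\gamma>0$. There are $M\ge1/\gamma$ and $C$, depending only on these numbers, with the following property. Suppose that
$$
    P_{e^{-s}}(\Omega,q)\ge\alpha,\qquad e^{-s}q\ge\tfrac12(1+T_J)
$$
for some $q$, some $s>0$ and some $0<\alpha\le\frac12$. Then there are times $t_0<\dots<t_{J+1}=1$ with $q_j:=T_j/t_j\le1$ such that the following event has probability at least $\alpha^{s^{-C}}$: all leaves have $B_u\in\Omega$, and each node at a level $j\le J$ forms with its children a $(q_j,q_{j+1},\gamma)$-split.
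\end{theo}

The idea is to work with the largest overlap that occurs with non-negligible probability, instead of the typical overlap. Call $E\subseteq\Omega$ {\em $(t,q,\alpha)$-predictable} if $\Prob(A\in E)\ge\alpha$ and there is a measurable map $z$ into the unit sphere such that
$$
     \Prob\bigl(\inner{x(A),z(B_t)}\ge\sqrt q\ \big|\ A\bigr)\ge\alpha\qquad\mbox{for all }A\in E.
$$
This last condition passes to subsets of $E$.

\begin{lem}\label{lem-2.2}
Let $0<\theta\le\frac18$. There is $C_0=C_0(\theta)\ge1$ such that the following hold for $0<t<1$, $\frac14\le q\le1$ and $0<\alpha\le\frac12$.
\begin{itemize}
\item[(a)] If $E$ is $(t,q,\alpha)$-predictable, then $P_t(E,q-\theta)\ge\alpha^{C_0}$.
\item[(b)] If $P_t(E,q)\ge\alpha$, then some subset of $E$ is $(t,q-2\theta,\alpha^{C_0})$-predictable.
\item[(c)] If $P_t(E,q)\ge\alpha$, then $P_{t^{1+\theta}}(E,q-2\theta)\ge\alpha^{C_0}$.
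\end{itemize}
\end{lem}
\Proof (a) Let $p(B_t)$ be the conditional probability, given $B_t$, that $A\in E$ and $\inner{x(A),z(B_t)}\ge\sqrt q$. Then $\E p\ge\alpha^2$. Given $B_t$ and this event, the mean of $x(A)$ has norm at least $\sqrt q$. Two independent samples therefore have expected inner product at least $q$, and so they have inner product at least $q-\theta$ with probability at least $\theta$. Hence $P_t(E,q-\theta)\ge\theta\,\E p^2\ge\theta\alpha^4$.

(b) We use a form of dependent random choice. Let $m=\lceil1/\theta\rceil$, $\alpha_0=\alpha$ and $\alpha_{i+1}=\alpha_i^m/m^2$. Take the largest $i$ with $P_t(E,q+i\theta)\ge\alpha_i$. Then $i\le1/\theta$. Put $q'=q+i\theta$.

Let $A,A_1,\dots,A_m$ be independent continuations of $B_t$. By Jensen's inequality, with probability at least $\alpha_i^m$ they all lie in $E$ and $\inner{x(A),x(A_a)}\ge q'$ for all $a$. By the maximality of $i$, with probability at least $\alpha_i^m/2$ we have in addition $\inner{x(A_a),x(A_b)}<q'+\theta$ for all $a\ne b$. The unit vector $z$ in the direction of $\sum_a x(A_a)$ then satisfies
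$$
     \inner{x(A),z}\ge\frac{q'}{\sqrt{q'+2\theta}}\ge\sqrt{q-2\theta}.
$$
The increments $A_a-B_t$ are independent of $(B_t,A)$. We may thus fix their values while keeping the probability at least $\alpha_i^m/2$. This makes $z$ a function of $B_t$, which we extend arbitrarily where it is undefined. The required subset consists of those $A\in E$ for which the displayed inequality has conditional probability at least $\alpha_i^m/4$.

(c) For $p>0$ the kernel $e^{-p(1-\inner{x,x'})}$ on the unit sphere is positive definite and equals $1$ on the diagonal. Expanding in Hermite polynomials gives
$$
   H(t):=\E\bigl[{\bf 1}_{A,A'\in E}\,e^{-p(1-\inner{x(A),x(A')})}\bigr]=\sum_{j\ge0}w_jt^j,\qquad w_j\ge0,\quad\sum_jw_j\le1 .
$$
By Jensen's inequality,
$$
    H(t^{1+\theta})\ge H(t)^{1+\theta}\ge\alpha^2e^{-p(1-q+\theta)}.
$$
On the other hand $H(t^{1+\theta})\le P_{t^{1+\theta}}(E,q-2\theta)+e^{-p(1-q+2\theta)}$. Choose $p$ with $e^{-p\theta}=\alpha^3$. Then $P_{t^{1+\theta}}(E,q-2\theta)\ge(\alpha^2-\alpha^3)e^{-p}\ge\alpha^{3+3/\theta}$.
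\eproof

\vspace{2mm}
\noindent
{\bf Proof of Theorem \ref{theo-2.1}.}~~Fix a small $\theta$ with $9\theta\le T_{j+1}-T_j$ for all $j$, and fix $M\ge\max(1/\theta,1/\gamma)$. Let $D$ be a large constant, to be chosen below. A {\em state} consists of $E\subseteq\Omega$, times $t_0,\dots,t_J\in(0,1)$ and $\beta\le\frac12$ such that $E$ is $(t_j,T_j/t_j,\beta)$-predictable for every $j$. This forces $t_j\ge T_j\ge\frac12$. By Lemma \ref{lem-2.2}(b) there is a state with all $t_j=e^{-s}$ and $\beta=\alpha^{C_0}$.

{\em Step 1: an extremal state.} Suppose that a state satisfies $P_t(E,T_j/t+5\theta)\ge\beta^D$ for some $j$ and some $t\le t_j$. Then $t\ge T_j\ge\frac12$, so
\begin{equation}\label{2.1}
     T_j/t^{1+\theta}\le2^\theta\,T_j/t\le T_j/t+\theta .
\end{equation}
Parts (c) and (b) of the lemma give a new state, in which $E$ is replaced by a subset, $t_j$ by $t^{1+\theta}$ and $\beta$ by $\beta^{DC_0^2}$. Each such move multiplies one of the numbers $\ln(1/t_j)\in[s,\ln2]$ by at least $1+\theta$. After $O(\ln(1/s))$ moves we therefore reach a state with
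\begin{equation}\label{2.2}
     P_t(E,T_j/t+5\theta)<\beta^D\qquad\mbox{for all $j$ and all }t\le t_j ,
\end{equation}
and with $\beta\ge\alpha^{s^{-C'}}$, where $C'=C'(\theta,J,D)$. Fix this state. Let $q_j=T_j/t_j$, and let $z_j$ be the predicting maps.

{\em Step 2: the times are separated.} We claim that $t_{j-1}<t_j^{1+\theta}$ for $1\le j\le J$, provided $D\ge C_0^2$. Put $t=t_j^{1+\theta}$. Parts (a) and (c) of the lemma give $P_t(E,q_j-3\theta)\ge\beta^{C_0^2}$. As in (\ref{2.1}),
$$
    T_{j-1}/t+5\theta\le T_{j-1}/t_j+6\theta\le q_j-3\theta .
$$
So $t\le t_{j-1}$ would contradict (\ref{2.2}).

{\em Step 3: all predictions at once.} Given $A$, the vectors
$$
    \xi_j=\frac{B_{t_j}-t_jA}{\sqrt{t_j(1-t_j)}},\qquad 0\le j\le J,
$$
form a Markov chain of standard Gaussian vectors. The squared correlation of $\xi_{j-1}$ and $\xi_j$ is $(t_j^{-1}-1)/(t_{j-1}^{-1}-1)$, which is at most $1/(1+\theta)$ by Step 2. Borell's reverse hypercontractive inequality \cite{Bor82} implies that
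$$
    \E f(\xi)g(\xi')\ge\bigl(\E f(\xi)\cdot\E g(\xi')\bigr)^{1/(1-\rho)}
$$
for $\rho$-correlated standard Gaussian vectors and functions $f,g$ with values in $[0,1]$. Apply this $J$ times along the chain, taking for $g$ the conditional probability of the later events. It follows that the event
$$
    {\mathcal G}=\bigl\{A\in E\ \mbox{ and }\ \inner{x(A),z_j(B_{t_j})}\ge\sqrt{q_j}\ \mbox{ for all }j\le J\bigr\}
$$
has probability at least $\beta^{C_1}$, where $C_1=C_1(\theta,J)$ does not depend on $D$.

{\em Step 4: the tree.} Let $R=M^{J+1}$ be the number of leaves. By Jensen's inequality, applied level by level, all $R$ paths from the root to a leaf satisfy $\mathcal G$ with probability at least $\beta^{C_1R}$. Choose $D$ so large that $R^2\beta^D\le\frac12\beta^{C_1R}$ for all $\beta\le\frac12$. By (\ref{2.2}), with probability at least $\frac12\beta^{C_1R}$ all paths satisfy $\mathcal G$, and moreover any two leaves whose last common ancestor is at level $j$ have inner product less than $q_j+5\theta$.

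On this event let $v$ be a node at level $j$, let $c\ne c'$ be children of $v$, and put $w=\sqrt{q_j}\,z_j(B_v)$. Averaging over leaves gives
$$
   \inner{x_c,w}\ge q_j,\qquad \inner{x_c,x_{c'}}\le q_j+5\theta,\qquad\inner{x_c,x_v}\le q_j+6\theta .
$$
Hence $q_j\le\|x_v\|^2\le q_j+6\theta$ and $\|x_v-w\|^2\le6\theta$, so $\inner{x_c,x_v}=q_j+O(\sqrt\theta)$. The Gram matrix of the vectors $x_c-x_v$ thus has off-diagonal entries at most $O(\sqrt\theta)$ and diagonal entries at most $4$. Its rows sum to zero, so their absolute sums are $O(1+M\sqrt\theta)$, and its norm is $O(M\sqrt\theta)$. We obtain a $(q_j,q_{j+1},\gamma)$-split if $\theta$ was chosen small enough.
\eproof

\section{Smallest Singular Value after Erasures: Noise Sensitivity}

We now take $B_t$ in the space of $n\times N$ matrices and follow the coefficients $y_v=B_v^*x_v\in\R^N$ from the leaves to the root. At a leaf, $K$ of them are very small. We shall show that the number of small coefficients, measured at a growing scale, must increase until it exceeds $N$.

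The first lemma is the comparison behind the Wasserstein bound in \cite{MonZho22}. Below, $g$ is always a standard Gaussian vector or scalar.

\begin{lem}\label{lem-3.1}
Let $\Gamma$ be a standard Gaussian $N\times n'$ matrix with $n'\le n$, and let $\Phi:\R^N\to\R$ be $\Lambda$-Lipschitz. Then
$$
     \E\max_{\|x\|=1}\Phi(\Gamma x)\le\E\max_{\|u\|\le\sqrt n}\Phi(g+u)+2\Lambda .
$$
\end{lem}
\Proof Put $\Psi(v,w)=\Phi(w)-\inner{v,w}$. Then
$$
   \Phi(\Gamma x)=\max_w\min_{\|v\|\le\Lambda}\bigl[\inner{v,\Gamma x}+\Psi(v,w)\bigr].
$$
Let $\xi\in\R$ and $h\in\R^{n'}$ be independent standard Gaussians. Gordon's min-max theorem \cite{Gor85} states that, for unit vectors $x$ and for $v,w$ in compact sets,
$$
  \E\max_{x,w}\min_v\bigl[\inner{v,\Gamma x}+\|v\|\xi+\Psi\bigr]\le
  \E\max_{x,w}\min_v\bigl[\inner{v,g}+\|v\|\inner{h,x}+\Psi\bigr].
$$
By monotone convergence $w$ may range over $\R^N$. The minimum on the right is at most $\Phi(w)-\Lambda(\|g-w\|-\|h\|)_+$, which is at most $\max_{\|u\|\le\|h\|}\Phi(g+u)$. Removing $\xi$ costs at most $\Lambda$ in expectation, and so does replacing $\|h\|$ by $\sqrt n$.
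\eproof

\vspace{2mm}
The next lemma uses Subag's observation \cite{Sub24} that an average over many orthogonal directions concentrates well enough to survive any exponential union bound. It was applied to branching trees in \cite{HuaSel23}.

\begin{lem}\label{lem-3.2}
Let $t<t'$ and $q,q'$ lie in $[\frac12,1]$, with $\tau:=t'q'-tq>0$. Let $B$ be the motion at time $t$, and let $B_c=B+W_c$, $1\le c\le M$, be independent continuations to time $t'$. Suppose that $f:\R^2\to\R$ satisfies
$$
    |f(y,w)-f(y',w')|\le\Lambda|w-w'|+\Lambda(1+|w|)|y-y'| .
$$
There are $C$ and $\gamma_0$, depending only on $\lambda$ and $\Lambda$, such that for $\gamma\le\gamma_0$, $M\ge1/\gamma$ and $n\ge n_0(\lambda,\Lambda,\gamma,M)$ the following holds with probability at least $1-e^{-n/4}$. For every $(q,q',\gamma)$-split, the vectors $y=B^*x$ and $w_c=B_c^*x_c-y$ satisfy
\begin{align}
  \frac1M\sum_{c}\sum_if(y_i,w_{c,i})&\le{\mathbb E}_g\max_{\|u\|\le\sqrt n}\sum_if\bigl(y_i,\sqrt\tau(g_i+u_i)\bigr)+C\gamma^{1/4}n,\label{3.1}\\
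  \Bigl\|\frac1M\sum_cw_c\Bigr\|&\le(2\tau+C\gamma^{1/4})\sqrt n.\label{3.2}
\end{align}
\end{lem}
\Proof Put $\Delta_c=x_c-x$ and $r=\sqrt{(q'-q)_+}$. In a split, $\|\Delta_c\|^2=q'-q+O(\gamma)$. Hence $\|\Delta_c\|=r+O(\sqrt\gamma)$ and
$$
    \tau':=(t'-t)q+t'r^2=\tau+O(\gamma).
$$
Also $w_c=W_c^*x+B_c^*\Delta_c$. Outside an event of probability $(M+3)e^{-n/2}$, the matrices $B$, $W_c$ and $M^{-1/2}\sum_cW_c$ have norm $O(\sqrt n)$, and the matrix $[W_1^*,\dots,W_M^*]$ has norm at most $\sqrt{t'-t}\,(\sqrt N+2\sqrt{Mn})$. Since $\sum_c\Delta_c=0$, we then have
$$
  \Bigl\|\frac1M\sum_cw_c\Bigr\|=\Bigl\|\frac1M\sum_cW_c^*(x+\Delta_c)\Bigr\|\le\bigl(2r\sqrt{t'-t}+O(\sqrt\gamma)\bigr)\sqrt n .
$$
As $2r\sqrt{t'-t}\le r^2+t'-t\le2\tau'$, this proves (\ref{3.2}).

For (\ref{3.1}), first fix deterministic vectors $x$ and $y$ with $\|x\|^2=q$. The function $\Phi(w)=\sum_if(y_i,w_i)$ is $\Lambda\sqrt N$-Lipschitz. Let
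$$
     X=\max\ \frac1M\sum_c\Phi(W_c^*x+B_c^*\Delta_c),
$$
where the maximum is over all families with $\Delta_c\perp x$, $\|\Delta_c\|=r$ and $\|\frac1M\sum_c\Delta_c\Delta_c^*\|\le C_2\gamma$. Here $C_2$ is a large absolute constant, and we may assume that such families exist.

To bound $\E X$, maximize each term separately. The vector $W_c^*x$ is independent of the restriction of $B_c^*$ to $x^\perp$, so we can condition on it and use Lemma \ref{lem-3.1}. The two Gaussian vectors that appear add up to one of variance $\tau'$, and $t'r^2\le\tau'$. Therefore
$$
    \E X\le\E\max_{\|u\|\le\sqrt n}\Phi\bigl(\sqrt{\tau'}(g+u)\bigr)+O(\sqrt n).
$$
Perturbations $\dot B,\dot W_c$ of the matrices change $X$ by at most
$$
    O(\sqrt n)\Bigl(\sqrt\gamma\,\|\dot B\|_{\rm HS}+\Bigl(\frac1M\sum_c\|\dot W_c\|^2_{\rm HS}\Bigr)^{1/2}\Bigr).
$$
So $X$ is an $O(\sqrt{\gamma n})$-Lipschitz function of the underlying standard Gaussian variables, and
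\begin{equation}\label{3.3}
     \Prob(X>\E X+\gamma^{1/4}n)\le e^{-c'n/\sqrt\gamma},\qquad c'=c'(\lambda,\Lambda)>0 .
\end{equation}

Let $x$ run over a $\sqrt\gamma$-net of the sphere of radius $\sqrt q$, and let $y$ run over a $\sqrt{\gamma n}$-net of a ball of radius $O(\sqrt n)$ in $\R^N$. There are $e^{O(n\ln(1/\gamma))}$ pairs. For small $\gamma$ the union of the events in (\ref{3.3}) thus has probability at most $e^{-n}$. Given an arbitrary split, move $x$ and $y=B^*x$ to the nets. Then move each $\Delta_c$ by $O(\sqrt\gamma)$, so that it has norm $r$ and is orthogonal to the new $x$. The new family is admissible in the definition of $X$. These moves, and the replacement of $\tau'$ by $\tau$, change both sides of (\ref{3.1}) by $O(\sqrt\gamma\,n)$.
\eproof

\vspace{2mm}
We count small coefficients by means of
$$
     V(y;\psi,\omega)=\frac1n\sum_{i=1}^N\psi(y_i/\omega).
$$
Here $\psi:\R\to(0,1]$ is even, of class $C^2$ and decreasing on $[0,\infty)$. We require that $\psi'$ and $\psi''$ decay exponentially and that $(\psi')^2\le4\psi$. Note that $V\le\lambda$. Such a $\psi$ is an {\em $(m,a,b)$-profile} if $\sup\psi''<2m$ and
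\begin{equation}\label{3.4}
     \frac{m\psi''(z)}{2m-\psi''(z)}+az\psi'(z)+b\psi(z)\le0\qquad\mbox{for all }z .
\end{equation}

\begin{lem}\label{lem-3.3}
Let $\psi$ be an $(m,a,b)$-profile and let $\varphi(y)=\psi(y/\omega)$. Suppose that (\ref{3.1}) and (\ref{3.2}) hold for $f(y,w)=\varphi(y+w)-\varphi(y)-\varphi'(y)w$. If $V(y+w_c;\psi,\omega)\ge V\ge0$ for all $c$, then
$$
   V\bigl(y;\psi,\sqrt{\omega^2+2a\tau}\bigr)\ge V+\frac{\tau}{\omega^2}\Bigl[\Bigl(b-\frac{2\omega}m\Bigr)V-(1+2\omega)m\Bigr]-o(\tau)-O(\gamma^{1/4})
$$
as $\tau\to0$. The errors are uniform in $n$, in $y$, and in $\omega$ from a compact subset of $(0,\infty)$.
\end{lem}
\Proof Put $\mu=m/\omega^2$ and $z_i=y_i/\omega$. The expectation in (\ref{3.1}) is at most
$$
    \tau\mu n+\tau\sum_i\E\max_{u\in\R}\bigl[\tau^{-1}f\bigl(y_i,\sqrt\tau(g+u)\bigr)-\mu u^2\bigr].
$$
Since $\varphi''$ is bounded and $\sup\varphi''<2\mu$, the maximum is attained at some $|u|=O(|g|)$, and its value is $O(g^2)$. By the uniform continuity of $\varphi''$ and dominated convergence, each summand tends, uniformly in $y_i$, to
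$$
   \E\max_u\bigl[\tfrac12\varphi''(y_i)(g+u)^2-\mu u^2\bigr]=\frac1{\omega^2}\cdot\frac{m\psi''(z_i)}{2m-\psi''(z_i)} .
$$
Let $U=V(y;\psi,\omega)$. By (\ref{3.2}) and $(\psi')^2\le4\psi$, the average over $c$ of the linear terms $\sum_i\varphi'(y_i)w_{c,i}$ is at most
$$
    \frac{4\tau n\sqrt U}{\omega}+O(\gamma^{1/4}n)\le\frac{2\tau n}{\omega}\Bigl(\frac Um+m\Bigr)+O(\gamma^{1/4}n).
$$
Finally, the quantity $U'$ that we wish to bound satisfies
$$
    U=U'+\frac{a\tau}{\omega^2n}\sum_iz_i\psi'(z_i)+o(\tau).
$$
Adding these estimates and using (\ref{3.4}) gives
$$
    V\le U'+\frac\tau{\omega^2}\Bigl[(1+2\omega)m-\Bigl(b-\frac{2\omega}m\Bigr)U'\Bigr]+o(\tau)+O(\gamma^{1/4}).
$$
The lemma follows on solving for $U'$.
\eproof

\vspace{2mm}
We need two families of profiles. The first is responsible for the constant $\frac12$ in Theorem \ref{theo-1.1}, and the second for the factor $\lambda^{-1}$.

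\begin{lem}\label{lem-3.4}
{\rm (a)} Let $0<\kappa\le\frac1{20}$. For all $\ell\ge\ell_0(\kappa)$ there is a $\bigl(1,(1+5\kappa)\ell,1-\ell e^{-\ell}\bigr)$-profile $\psi_\ell$. These functions decrease pointwise as $\ell$ increases, and for an absolute constant $C_3$,
\begin{equation}\label{3.5}
    \max\bigl(1-2|z|,\ \kappa e^{-|z|-z^2/2}\bigr)\le\psi_\ell(z)\le C_3e^{-z^2/8}.
\end{equation}
{\rm (b)} For every $m\ge1$ the function $e^{-z^2/2}$ is an $(m,\frac12,\frac12-\frac1m)$-profile.
\end{lem}
\Proof (a) In this proof $c$ and $C$ depend only on $\kappa$. For $z\ge0$ let
$$
   G(z)=(1-\kappa)\Bigl(1-\frac{2z}{2+\kappa}\Bigr)_+^{2+\kappa}+\kappa e^{-z-z^2/2}.
$$
This function is $C^2$, convex and decreasing, with $G(0)=1$ and $G'(0)=-2+\kappa$. Moreover
$$
    G''\le(1-\kappa)(2+\kappa)+2\kappa/e\le2-\kappa/4,\qquad G+G''\le C(1+z)|G'| .
$$
Integrating $2|G'|G''\le4|G'|$ from $z$ to $\infty$ gives $(G')^2\le4G$. Define $h\ge0$ and $\psi=\psi_\ell$ by
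$$
   h(z)^2=\frac1\ell\int_0^\ell\frac{z^2\,du}{z^2+e^{-2u}},\qquad\Theta(z)=\int_0^{|z|}h,\qquad\psi(z)=G(\Theta(z)).
$$
The function $\Theta$ is smooth. We have $h\le1$, and $h$ increases with $\ell$ because the integrand increases with $u$. For large $\ell$ we have $h\ge\frac12$ on $[\kappa,\infty)$, so $|z|/2-1\le\Theta(z)\le|z|$. These facts give (\ref{3.5}), the monotonicity in $\ell$, and the general requirements on $\psi$. For $z>0$ we compute
\begin{equation}\label{3.6}
   \psi'=G'h,\qquad\psi''=G''h^2+G'h',\qquad zhh'=\frac1{2\ell}\Bigl(\frac{z^2}{z^2+e^{-2\ell}}-\frac{z^2}{z^2+1}\Bigr),
\end{equation}
where $G'$ and $G''$ are evaluated at $\Theta(z)$. In particular $\psi''\le G''\le2-\kappa/4$. With $a=(1+5\kappa)\ell$, it remains to prove
$$
    Y:=\frac{\psi''}{2-\psi''}+\psi\ \le\ azh|G'|+\ell e^{-\ell}\psi .
$$

If $z\ge\kappa$, then $Y\le4G''/\kappa+G\le Cz|G'|$. This suffices for large $\ell$.

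If $z<\kappa$, then $|G'|\ge2-3\kappa$. Since $\psi\le1$ and $2-\psi''\ge|G'|h'$, we have $Y\le2/(|G'|h')$. For $e^{-\ell}/\kappa\le z<\kappa$, formula (\ref{3.6}) gives
$$
    a\,zhh'\,|G'|^2\ge\tfrac12(1+5\kappa)(1-2\kappa^2)(2-3\kappa)^2\ge2,
$$
so $Y\le azh|G'|$. For $z<e^{-\ell}/\kappa$ we have $h\le ze^\ell/\sqrt{2\ell}$ and $zhh'\ge cz^2e^{2\ell}/\ell$. Hence $h'\ge ce^\ell/\sqrt\ell$, and $Y\le C\sqrt\ell\,e^{-\ell}\le\ell e^{-\ell}\psi$ for large $\ell$.

(b) Here $\psi''+z\psi'+\psi=0$, $\psi''\le1$ and $(\psi'')^2\le2\psi$. Therefore
$$
   \frac{m\psi''}{2m-\psi''}=\frac{\psi''}2+\frac{(\psi'')^2}{2(2m-\psi'')}\le\frac{\psi''}2+\frac\psi m,
$$
which is (\ref{3.4}).
\eproof

\vspace{2mm}
The adversary outputs a set, whereas Theorem \ref{theo-2.1} concerns vectors. The last lemma connects the two.

\begin{lem}\label{lem-3.5}
For $\delta\le1$ there is $d=d(\delta,\lambda)$ such that, with probability at least $1-e^{-n}$, every $A_S$ with $|S|\ge(1+\delta/2)n$ has fewer than $d$ singular values below $\delta\sqrt n/10$.
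\end{lem}
\Proof Fix $S$. The root mean square of the $d$ smallest singular values of $A_S$ is a $d^{-1/2}$-Lipschitz function of $A$. Its mean is at least $\sqrt{|S|}-\sqrt n\ge\delta\sqrt n/5$. So it is below $\delta\sqrt n/10$ with probability at most $e^{-d\delta^2n/200}$. Sum over the at most $2^N$ sets $S$ and take $d$ large.
\eproof

\vspace{2mm}
\noindent
{\bf Proof of Theorem \ref{theo-1.2}.}~~We may assume that $\eta\le\frac14$. By conditioning on the seed we may also assume that the adversary is deterministic. Put $\kappa=\eta/5$. Let $\Omega$ be the set of matrices on which the adversary succeeds. For $A\in\Omega$ choose measurably a unit vector $x(A)$ with $\|A_{S(A)}^*x(A)\|\le\ep\sqrt n$. Suppose that (\ref{1.2}) fails. The constant $c$ will be chosen last.

{\em Step 1: nearby sets give nearby vectors.} Fix an integer $k>(3/\ep)^d$, with $d$ as in Lemma \ref{lem-3.5}. Given $A$, let $A_1,\dots,A_k$ be independent copies of $A^s$. By Jensen's inequality, with probability at least $e^{-kn^c}$ they all lie in $\Omega$ and satisfy $|S(A_i)\sd S(A)|\le cn$. If $kc\le\delta/2$, then $S_0=\bigcap_iS(A_i)$ has at least $(1+\delta/2)n$ elements.

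Outside an event whose probability is exponentially small in $n$, the conclusion of Lemma \ref{lem-3.5} holds and $\|A-A_i\|\le\ep\sqrt n$ for all $i$. Then $\|A_{S_0}^*x(A_i)\|\le2\ep\sqrt n$, so all the $x(A_i)$ are within $20\ep/\delta$ of one subspace of dimension less than $d$. The unit ball of that subspace is covered by fewer than $k$ balls of radius $\ep$. Hence two of the $x(A_i)$ are within $42\ep/\delta$ of each other. Any two of the $A_i$ have correlation $e^{-2s}$, so for large $n$
\begin{equation}\label{3.7}
     P_{e^{-2s}}\bigl(\Omega,\,1-900\ep^2/\delta^2\bigr)\ge e^{-2kn^c}.
\end{equation}

{\em Step 2: a schedule of profiles.} Put $\omega_0=50\ep/\delta^3$ and $i_1=\lceil\ln(2/\delta)\rceil$. We start from $\omega=2\omega_0$ and $V=1+e^{-i_1}$, and solve
\begin{equation}\label{3.8}
     a\,\frac{dV}{d\ln\omega}=\Bigl(b-\frac{2\delta^2}m\Bigr)V-(1+2\delta^2)m ,
\end{equation}
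with coefficients that are constant on each of finitely many stages.

The first group of stages is indexed by $i=i_1,i_1-1,\dots,i_0$, where $i_0=i_0(\kappa)$ is a large constant. Stage $i$ uses $\psi_\ell$ with $\ell=(1+\kappa)i$, and it lasts while $V-1$ grows from $e^{-i}$ to $e^{-i+1}$. The right side of (\ref{3.8}) is at least
$$
    V-1-(\ell e^{-\ell}+4\delta^2)V\ge(1-\kappa)(V-1)
$$
whenever $V-1\ge e^{-i}$, provided $i_0$ is large and $\delta$ is small. So stage $i$ increases $\ln\omega$ by at most $(1+8\kappa)i$. We prolong stage $i_0$ until $V=4^5C_3$, which adds $O_\kappa(1)$ to $\ln\omega$.

We then double $\omega$, divide $V$ by $C_3$, and switch to the profile $e^{-z^2/2}$. For $i\ge5$ we use $m=2^i$ while $V$ grows from $4^i$ to $4^{i+1}$. Now (\ref{3.8}) gives $dV/d\ln\omega\ge(1-12\cdot2^{-i})V$, so this stage increases $\ln\omega$ by at most $\ln4+O(2^{-i})$. We stop at the end of the first such stage with $V\ge2\lambda$. The final scale is at most
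$$
    O_\kappa(\lambda)\,\omega_0\exp\Bigl((1+8\kappa)\frac{i_1(i_1+1)}2\Bigr)\le\delta^2 ,
$$
by the definition of $\ep$, if $\delta\le\delta_0(\eta)$. This bound is uniform in $\lambda$.

Let a time variable $T$ start at $1-(50\ep/\delta)^2$ and decrease within each stage according to $d(\omega^2)=-2a\,dT$. Since $2a\ge1$, it decreases by at most $\delta^4$ in total. Subdivide its range by points $T_0<\dots<T_J$ which include the ends of all stages. The mesh will be small.

{\em Step 3: the tree.} Fix a small $\gamma$, depending on the subdivision. By (\ref{3.7}), Theorem \ref{theo-2.1} applies for large $n$, and it gives a tree of splits with probability at least $\exp(-2kn^{c(1+C)})$. Neither $k$ nor $C$ depends on $c$, so this exceeds $e^{-\sqrt n}$ if $c$ is small. The tree has a bounded number of nodes. With positive probability, therefore, the tree of splits exists and the conclusions of Lemma \ref{lem-3.2} hold at every inner node, for the function $f$ used at that node below. At level $j$ we have $\tau=T_{j+1}-T_j$. Fix such an outcome.

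{\em Step 4: leaving the leaves.} Let $\psi$ be the profile of the first stage. A leaf has $K$ coefficients whose Euclidean norm is at most $\ep\sqrt n$. By (\ref{3.5}) it satisfies $V(y;\psi,\omega_0)\ge1+\delta-\delta^2$. We next show that
\begin{equation}\label{3.9}
     \E\psi(z+\delta^2g)\le(1+\delta/8)\psi(z/2)\qquad\mbox{for all }z .
\end{equation}
For $|z|\le\delta/10$ the right side is at least $1$. For $|z|>\delta/10$ the left side is at most $\psi(z/2)+e^{-z^2/(8\delta^4)}$, and (\ref{3.9}) follows from (\ref{3.5}) when $\delta$ is small.

At a node $v$ of level $J$ use (\ref{3.1}) with $f(y,w)=\psi((y+w)/\omega_0)$. Here $\sqrt\tau=\delta^2\omega_0$. Since $\sqrt\psi$ is $1$-Lipschitz, the triangle inequality in $\R^N$ and (\ref{3.9}) give
$$
    1+\delta-\delta^2\le\Bigl(\sqrt{(1+\delta/8)\,V(y_v;\psi,2\omega_0)}+\delta^2\Bigr)^2+O(\gamma^{1/4}).
$$
Hence $V(y_v;\psi,2\omega_0)\ge1+\delta/2\ge1+e^{-i_1}$ at every node of level $J$.

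{\em Step 5: reaching the root.} Apply Lemma \ref{lem-3.3} at the levels $J-1,\dots,0$, with the profile and the scale prescribed by the schedule. Since $\omega\le\delta^2$, the smallest value of $V$ on a level is bounded below by the Euler scheme for (\ref{3.8}), with an error $o(\tau)+O(\gamma^{1/4})$ in each step. The changes of profile are legitimate by Lemma \ref{lem-3.4}(a): lowering $\ell$ increases $\psi_\ell$, and the switch to $e^{-z^2/2}$ is covered by (\ref{3.5}). If first the mesh and then $\gamma$ are small enough, we obtain $V>\lambda$ at the root. This is impossible, and the theorem is proved.
\eproof

\section{Random Frames as NERFs against Stable Adversaries}

We now deduce the lower bound in Theorem \ref{theo-1.1} and construct the matching attack. The attack is a stagewise matching pursuit. Giving each stage its own group of candidates is an idea from sparse regression codes \cite{VST14}.

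\vspace{2mm}
\noindent
{\bf Proof of Theorem \ref{theo-1.1}(i).}~~Let $p_n$ be the probability that the adversary succeeds, in the sense of Theorem \ref{theo-1.2}. The matrices $A$ and $A^s$ can be realized as two independent continuations of one Brownian path. By Jensen's inequality the adversary succeeds on both with probability at least $p_n^2$. Hence
$$
    p_n^2\le e^{-n^c}+\Prob\bigl(|S(A)\sd S(A^s)|>cn\bigr),
$$
which tends to $0$ by stability.
\eproof

\vspace{2mm}
\noindent
{\bf Proof of Theorem \ref{theo-1.1}(ii).}~~Put $L=\ln(1/\delta)$ and $e_j=L^{-10}(1-L^{-2})^j$. Let $J$ be the largest index with $e_J\ge2\delta$. We write $o_\delta(1)$ for quantities that tend to $0$ with $\delta$, uniformly in $\lambda$. Thus $J\le L^3$ and $J=(1-o_\delta(1))L^3$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$, in probability.

{\em The attack.} Let $p=(1+e_0)/\lambda$. Keep column $i$ if an independent uniform variable from $[0,1]$ is below $\exp(-\frac12(p^{-2}-1)A_{1i}^2)$. This happens with probability $p$, so the set $S_0$ of kept columns has size $(1+e_0+o(1))n$. Given $S_0$, the kept columns are independent Gaussian vectors with covariance ${\rm diag}(p^2,1,\dots,1)$. In particular the law of $A_{S_0}$ is invariant under right multiplication by orthogonal matrices.

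Take $J$ disjoint blocks of $\lfloor N/L^4\rfloor$ indices, and let $I_0,\dots,I_{J-1}$ be their intersections with $S_0$. For $j=0,\dots,J$ let $x_j$ minimize $\|A_{S_j}^*x\|$ among the vectors with first coordinate $1$, and put $r_j=A_{S_j}^*x_j$. For $j<J$ let $D_j$ consist of the $\lfloor L^{-2}e_jn\rfloor$ indices in $I_j$ at which $|r_j|$ is largest, and put $S_{j+1}=S_j\setminus D_j$. Then $|S_j|=(1+e_j+o(1))n$. The output $S$ consists of the $K$ smallest indices in $S_J$. On the negligible event that these sets are too small, the output is arbitrary.

Since $\|x_J\|\ge1$, we have $\sigma_n(A_S)\le\|r_J\|$. Also $\|r_0\|\le4\sqrt n/\lambda$ with probability tending to $1$.

{\em The gain in one round.} Let $Q$ be the orthogonal projection of $\R^{S_j}$ onto the orthogonal complement of the last $n-1$ rows of $A_{S_j}$. It has rank $(e_j+o(1))n$, and $r_j$ is the image of the first row under $Q$. Put $u=r_j/\|r_j\|$. For any $v\ne0$ supported on $D_j$,
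\begin{equation}\label{4.1}
     \|r_{j+1}\|^2\le\|r_j\|^2\Bigl(1-\frac{\inner{u,v}^2}{\|Qv\|^2}\Bigr),
\end{equation}
because $\|r_{j+1}\|$ is the distance from $r_j$ to $Q\R^{D_j}$.

Let $U=S_0\setminus(I_0\cup\dots\cup I_{j-1})$. If $S_j$ were a fixed subset of $S_0$, then $u$ would be uniform on a sphere. Its squared mass on $\bigcup_iI_i$ would then exceed $3/L$ with probability at most $e^{-c'n/L}$, for an absolute $c'>0$. There are at most $e^{n/L^9}$ possibilities for $S_j$. Hence $\|u_U\|^2\ge1-3/L$ with probability tending to $1$.

Rotating the columns indexed by $U$ among themselves preserves the law of $A$ given $S_0$. It does not change $x_0,\dots,x_j$ or $S_j$, since these depend on those columns only through $A_UA_U^*$. So $\hat u=u_U/\|u_U\|$ is uniform on the sphere of $\R^U$. The erased fraction of $I_j$ is asymptotically at most $L^2e_j$. By the Gaussian tail asymptotics, every entry of $\hat u$ on $D_j$ has square at least
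$$
     \frac{(2-o_\delta(1))\ln\bigl(1/(L^2e_j)\bigr)}{|U|}\ \ge\ \frac{(2-o_\delta(1))\,jL^{-2}}{|U|}.
$$
Thus $\beta=\|\hat u_{D_j}\|$ satisfies
\begin{equation}\label{4.2}
     \beta^2\ge(2-o_\delta(1))\,jL^{-4}\cdot\frac{e_jn}{|U|}.
\end{equation}

Take $v=\hat u_{D_j}/\beta$ and write $v=\beta\hat u+w$, where $w\in\R^U$ is orthogonal to $\hat u$ and $\|w\|\le1$. The vector $w$ is determined by $\hat u$. Given $\hat u$, the law of $Q$ is invariant under the rotations of $\R^U$ that fix $\hat u$. Concentration on the sphere therefore gives $\|Qw\|^2\le(e_j+o(1))n/|U|$. Now $\inner{u,v}=\beta\|u_U\|$ and $\|Qv\|\le\beta+\|Qw\|$. Since $jL^{-4}\le1/L$, it follows from (\ref{4.2}) that
$$
     \frac{\inner{u,v}^2}{\|Qv\|^2}\ge(2-o_\delta(1))\,jL^{-4}.
$$
Multiplying the inequalities (\ref{4.1}) over $j<J$ yields
$$
     \|r_J\|^2\le\|r_0\|^2\exp\bigl(-(1-o_\delta(1))J^2L^{-4}\bigr)=\|r_0\|^2\exp\bigl(-(1-o_\delta(1))L^2\bigr),
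$$
which is the required bound.

{\em Stability.} By (\ref{1.1}), $\|x_j\|=O(1)$ and $\|r_j\|\ge\alpha\sqrt n$. Call a random vector {\em spread} if, for every sequence $k_n=o(n)$, the sum of its $k_n$ largest squared entries is $o(n)$. A vector of length $O(\sqrt n)$ which is uniformly rotated in a subspace of dimension proportional to $n$ is spread. We claim that every $A^*x_j$ is spread.

Given $S_0$, the columns outside $S_0$ are independent of $x_j$, and their density is bounded by a constant multiple of the Gaussian density. So the claim holds on these indices. On $U$ it follows from the invariance used above. It remains to treat $I_i$ for $i<j$. Condition on the restriction of $r_i$ to $I_i$, which is spread. Rotate the columns in $D_i$, and separately those in $I_i\setminus D_i$, by rotations that fix the corresponding parts of $r_i$. This preserves the conditional law, and it changes none of the sets $S_0,\dots,S_J$ and none of the vectors $x_0,\dots,x_J$. On each of the two parts, $A^*x_j$ is therefore a bounded multiple of $r_i$ plus a uniformly rotated vector. The claim follows.

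Now let $s\to0$, and use primes for the run on $A'=A^s$ with the same seed. Then $\|A-A'\|=o(\sqrt n)$ and $|S_0\sd S_0'|=o(n)$. Suppose that $|S_j\sd S_j'|=o(n)$. Since $A^*x_j$ is spread,
$$
    \bigl\|A'_{S_j'}(A'_{S_j'})^*x_j-A_{S_j}A_{S_j}^*x_j\bigr\|=o(n).
$$
So $x_j$ satisfies the normal equations for $x_j'$ up to an error $o(n)$, and (\ref{1.1}) gives $\|x_j-x_j'\|=o(1)$. Hence $\|A^*x_j-(A')^*x_j'\|=o(\sqrt n)$. The empirical distribution of $r_j$ on $I_j$ is asymptotically Gaussian, with variance bounded below. Only $o(n)$ entries can therefore cross the threshold that defines $D_j$, and $|S_{j+1}\sd S_{j+1}'|=o(n)$. By induction $|S\sd S'|=o(n)$ in probability. Since $|S\sd S'|\le N$, the same holds in expectation.
\eproof

\vspace{2mm}
For comparison we prove that much worse patterns exist. The second moment computation is similar to those used for $K=n$ in \cite{RadShu22,Shm26}.

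\begin{prop}\label{prop-4.1}
For all sufficiently small $\delta$ and all $\lambda\ge2$, with probability tending to $1$,
$$
      \min_{|S|=K}\sigma_n(F_S)\le24\,e^{-1/(100\delta)}.
$$
\end{prop}
\Proof Put $\ep=e^{-1/(100\delta)}$, $r=\ep\sqrt n$, $k=\lceil\delta n\rceil$, $d=4k$, $d_0=\lfloor n/2\rfloor$ and $q=d_0-d$. We use only the first $N_0=n+d_0$ columns of $A$. The range of $A^*$ is then a uniformly random subspace, so we can couple $A$ with a standard Gaussian $d_0\times N_0$ matrix $H$ whose kernel is that range. Among the columns of $H$ fix $q$ disjoint pairs and $k$ further columns $h_1,\dots,h_k$.

Let $g\in\R^{d_0}$ be an independent standard Gaussian vector. Let $Z$ count the choices of one column from each pair whose span is within distance $r$ of $g$. For small $\delta$ each choice is counted with probability
$$
   p=\Prob(\chi_d\le r)\ge\frac{e^{-r^2/2}(r^2/2)^{d/2}}{\Gamma(\frac d2+1)}\ge e^{-r^2/2}\ep^d\ge e^{-q/8}.
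$$

Consider two choices that differ in $j\ge q/4$ pairs. After projecting off their common columns, $g$ has norm $\chi_{d+j}$. The two squared distances are $\chi_{d+j}^2$ times two independent ${\rm Beta}(\frac d2,\frac j2)$ variables. We use
$$
   \Prob\bigl({\rm Beta}(\tfrac d2,\tfrac j2)\le u\bigr)\le\frac{\Gamma(\frac{d+j}2)\,u^{d/2}}{\Gamma(\frac d2+1)\Gamma(\frac j2)},\qquad
   \E\chi_{d+j}^{-2d}=\frac{\Gamma(\frac{j-d}2)}{2^d\,\Gamma(\frac{j+d}2)} .
$$
Since $(\ln\Gamma)''(z)=O(1/z)$ for $z\ge1$, both choices are counted with probability at most
$$
    p^2e^{r^2}\,\frac{\Gamma(\frac{j+d}2)\Gamma(\frac{j-d}2)}{\Gamma(\frac j2)^2}\le p^2e^{O(\delta^2n)}.
$$
The pairs of choices with $j<q/4$ form a fraction at most $e^{-q/8}\le p$ of all pairs. Hence $\E Z^2\le e^{O(\delta^2n)}(\E Z)^2$. The conditional mean of $Z$ given $H$ is constant. By the Markov and Cauchy--Schwarz inequalities, with probability at least $\frac12$ the set $X=\{g:Z>0\}$ therefore has Gaussian measure $\beta\ge e^{-C\delta^2n}$, where $C$ is absolute.

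Fix such a set $X$, and consider the $2^k$ standard Gaussian vectors $k^{-1/2}\sum_i\pm h_i$. By Nelson's hypercontractive inequality \cite{Nel73}, two of them with correlation $\rho$ both lie in $X$ with probability at most $\beta^{2/(1+|\rho|)}\le\beta^{2-2|\rho|}$. The average of $\beta^{-2|\rho|}$ over all pairs of sign patterns is at most $2e^{2C^2\delta^3n}$. By the second moment method, one of these vectors lies in $X$ with probability at least $\frac12e^{-2C^2\delta^3n}$. In that case there is a unit vector $z$ with at most $q+k$ nonzero entries and $\|Hz\|\le r$.

Outside an event of probability $2e^{-n/50}$ we have $\sigma_{d_0}(H)\ge\sqrt n/4$ and $\|A\|\le3\sqrt n$. Then $\|z-A^*x\|\le4\ep$ for some $x$, and $\|x\|\ge1/(6\sqrt n)$. The zero set $S$ of $z$ has at least $n+3k$ elements and satisfies $\sigma_n(F_S)\le24\ep$.

Let $K^*$ be the largest size of a set with $\sigma_n(F_S)\le24\ep$. We have shown that $\Prob(K^*\ge n+3k)\ge\frac18e^{-2C^2\delta^3n}$ for large $n$. Changing one column of $A$ changes $K^*$ by at most $1$. So the bounded differences inequality \cite{McD89} gives
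$$
    \Prob(|K^*-\E K^*|\ge k)\le2e^{-2k^2/N_0}\le2e^{-\delta^2n}.
$$
For small $\delta$ this forces $\E K^*>n+2k$, and then $K^*\ge n+k$ with probability tending to $1$.
\eproof

\vspace{2mm}
\noindent
{\bf Remark.}~~Theorem \ref{theo-1.1}(i) is not a lower bound against all efficient algorithms, since an efficient algorithm need not be stable. Theorem \ref{theo-1.2} says that any better attack must be sensitive to noise of size $n^{-c}$. Nor do we determine whether some other frame improves on the Gaussian worst case $e^{-\Theta(1/\delta)}$. We close with two illustrations.

\vspace{2mm}
\noindent
{\bf Example 1.}~~Let $P(A)\in\R^N$ be a vector of scores. Mark the index $i$ if $P_i(A)$ exceeds an independent uniform variable from $[0,1]$. List the marked indices and then the unmarked ones, each in increasing order, and let $S(A)$ consist of the first $K$ in the list. Changing one mark changes $S(A)$ by at most one exchange, so
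$$
    \E|S(A)\sd S(A^s)|\le2\bigl(N\,\E\|P(A)-P(A^s)\|^2\bigr)^{1/2}.
$$
If $P$ is a polynomial of degree $D$, its Hermite expansion gives
$$
    \E\|P(A)-P(A^s)\|^2\le2Ds\,\E\|P(A)\|^2.
$$
Thus the adversary is stable when $D=n^{o(1)}$ and $\E\|P\|^2=O(n)$. It is also stable when $P$ has Lipschitz constant $n^{o(1)}$ with respect to the operator norm of $A$, because $\E\|A-A^s\|^2=O(sn)$. Theorem \ref{theo-1.1}(i) applies in both cases.

\vspace{2mm}
\noindent
{\bf Example 2.}~~Take $K=2n$ and let the erasure rate $1-2/\lambda$ tend to $1$, as in the numerical study of \cite{Wang14}. The lower bound proved there behaves like $\lambda^{-2}$, up to a logarithm. A stable adversary remains stable if it keeps only its $n+\lceil\delta_0n\rceil$ smallest indices, and this can only decrease $\sigma_n$. So Theorem \ref{theo-1.1}(i) gives
$$
     \sigma_n(F_{S(A)})\ge c/\lambda
$$
with probability tending to $1$, for an absolute constant $c>0$.

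No frame with vectors $f_i$ of norm at most $1$ can guarantee a better order, even against the adversary who picks a random unit vector $x$ and keeps the $K$ smallest coefficients. Indeed, for $u\le1$ each inequality $|\inner{x,f_i}|\le u/\sqrt n$ holds with probability at least a constant times $u$. The expected number of such coefficients is therefore at least $K$ for some $u=O(1/\lambda)$, and for a suitable $x$ the resulting set has $\sigma_n(F_S)=O(1/\lambda)$. Against stable adversaries, then, a Gaussian frame loses no more than what every frame loses in the worst case, up to a constant factor.

\end{document}
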